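# Redundancy-independent generalization bounds for an unfolding network for analysis-based Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM-DAD is an unfolding network for Compressed Sensing that learns a redundant analysis operator $\Phi\in\mathbb R^{N\times n}$. For $L$ layers and $s$ training samples, its known generalization error bounds are of order $\sqrt{NnL/s}$. We remove the dependence on $N$. First, we prove that for fixed hyperparameters the hypothesis class stops growing once $N$ is of order $nL$. This gives the bound $\sqrt{n\min\{N,nL\}\log(2L)/s}$. Next, we allow an arbitrary regularization parameter. In the worst case over this parameter and over $N$, the rate becomes $\min\{1,(L^2/s)^{1/4},(L^3/s)^{1/2}\}$. Finally, we prove lower bounds that match our upper bounds jointly in the redundancy, the depth, the sample size and the regularization parameter, up to logarithms and a factor $n^{5/4}$. They require only logarithmically many measurements.

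## 1. Introduction

*Compressed Sensing* (CS) seeks to recover $x\in\mathbb R^n$ from $y=Ax+e\in\mathbb R^m$, where $m<n$. *Deep unfolding* [1] turns an iterative solver for this problem into a neural network, with one layer per iteration. ADMM-DAD [2] arises in this way from the alternating direction method of multipliers (ADMM [3]). Its trainable parameter is an analysis operator $\Phi\in\mathbb R^{N\times n}$, shared by all layers, and $N$ is usually much larger than $n$.

Kouni and Panagakis [4] bounded the generalization error of ADMM-DAD by a quantity of order $\sqrt{NnL/s}$. The later adversarial bound of Kouni [5] depends on $N$ and $L$ in the same way. Both proofs cover the whole $Nn$-dimensional parameter space, so they give no information once $N$ exceeds the number of samples. They leave open whether redundancy really has this cost, and what the correct dependence on depth is.

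We answer both questions. Let $\lambda$ and $\rho$ be the regularization and penalty parameters, let $B$ bound the data, and put $\theta=\lambda/(B\sqrt\rho)$. The results are as follows.

1. Every $L$-layer decoder, with any number of rows, coincides with one that has at most $n(1+L/\theta^2)$ rows and the same frame operator (Theorem 3.9). For fixed $\theta$, the factor $NL$ of [4] is therefore replaced by $\min\{N,nL\}\log(2L)$.

2. For arbitrary $\theta$, we prove a bound of order $n^{5/4}\sqrt{D/s}$, up to logarithms (Theorem 3.12), where
$$
D=\min\Big\{K\wedge s,\ \ L\sqrt{K\wedge s},\ \ 1+\theta^2KL^2\Big\},\qquad K=\min\Big\{N,\ 1+\frac L{\theta^2}\Big\}. \tag{1}
$$

3. We prove a lower bound of order $\sqrt{D/s}$, up to logarithms, for $\theta\le1$ (Theorem 4.2). Hence none of the terms in (1) can be improved by a polynomial factor.

The recursion printed in [4] differs by one sign from ADMM and from the network in [5]. The results above concern the ADMM sign. Theorem 3.13 gives a weaker bound, still independent of $N$, for the recursion exactly as printed.

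*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm{Id}$ for the identity, and $a\wedge b=\min\{a,b\}$. The rows of $\Phi$ are $\phi_j$, and $S=\Phi^T\Phi$. Soft thresholding is $\mathcal S_\tau(w)=\operatorname{sign}(w)\max\{|w|-\tau,0\}$. It acts componentwise, and $\tau$ may be a vector. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The covering number $\mathcal N(T,\|\cdot\|,\varepsilon)$ is the least number of $\varepsilon$-balls that cover $T$.

## 2. Background on unfolding ADMM for analysis-based CS

In the analysis sparsity model, $\Phi x$ is assumed to be sparse, and one minimizes $\frac12\|Ax-y\|^2+\lambda\|\Phi x\|_1$. Put $R=A^TA+\rho\Phi^T\Phi$. Starting from $x^0=0$ and $z^0=u^0=0$, ADMM iterates
$$
\begin{aligned}
x^{k+1}&=R^{-1}\big(A^Ty+\rho\Phi^T(z^k-u^k)\big),\\
z^{k+1}&=\mathcal S_{\lambda/\rho}(\Phi x^{k+1}+u^k),\\
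u^{k+1}&=u^k+\Phi x^{k+1}-z^{k+1}.
\end{aligned} \tag{2}
$$
The $L$ layers of ADMM-DAD compute $(z^L,u^L)$. The decoder is
$$h_\Phi(y)=\sigma(x^{L+1}),$$
where $\sigma$ is the Euclidean projection onto the ball of radius $B$.

**Remark 2.1.** In [4], the argument of $\mathcal S_{\lambda/\rho}$ is printed as $\Phi x^{k+1}-u^k$. The fixed points of that recursion satisfy the optimality condition with $\lambda$ replaced by $-\lambda$. We therefore work with (2), as do [3] and [5], and return to the printed recursion in Theorem 3.13.

## 3. Generalization analysis of ADMM-DAD

### 3.1. The hypothesis class

The training set $\mathbf S=\{(x_i,y_i)\}_{i=1}^s$ is drawn i.i.d. from a distribution with $\|x\|\le B$ and $\|y\|\le B$ almost surely. This is the setting $B_{\rm in}=B_{\rm out}$ of [4], where the bound on $x$ is used to bound the loss. Decoders are regarded as functions on $\{\|y\|\le B\}$. The generalization error is
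$$
\mathrm{GE}(h)=\Big|\mathbb E\|h(y)-x\|^2-\frac1s\sum_{i=1}^s\|h(y_i)-x_i\|^2\Big|.
$$

**Definition 3.1.** Fix $\mu\in(0,1]$. For $N\ge n$ and $L\ge1$, let
$$\mathbf H_N^L=\{h_\Phi:\ \Phi\in\mathbb R^{N\times n},\ R\succeq\mu\,\mathrm{Id}\}.$$

The constants in [4] involve a lower frame bound $\alpha$. All frames with that lower bound are admitted here, with $\mu=1\wedge\rho\alpha$. We need neither an upper frame bound nor a smallness condition on $\rho$. Zero rows do not affect a decoder, so the classes are nested in $N$.

Besides $\theta$, $K$ and $D$, we use
$$
N_*=\lfloor n(1+L/\theta^2)\rfloor,\qquad \bar N=N\wedge N_*,\qquad U=\theta\sqrt K,\qquad \Lambda=\log(2nKLs/\mu).
$$
Note that $\bar N\le nK$ and $\Lambda\ge1$. All these quantities stay bounded as $N\to\infty$.

**Normalization.** Replace $\Phi$ by $\sqrt\rho\,\Phi$, $(x,y)$ by $(x,y)/B$, and $(z,u)$ by $\sqrt\rho\,(z,u)/B$. Then $\rho=B=1$, the threshold is $\theta$, the matrix $R$ is unchanged, and the loss is divided by $B^2$. We use this normalization everywhere, except in the statements of Theorems 3.12, 3.13 and 4.2.

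We also need networks in which row $j$ has its own threshold $\vartheta_j\ge0$. Let $\widetilde{\mathbf H}_M^L$ be the class of their decoders, with $M$ rows and $R\succeq\mu\,\mathrm{Id}$. Sections 3.2 and 3.3 apply to these more general networks.

For a function $g$ of the data, write $\|g\|_{\mathbf S}^2=\frac1s\sum_i\|g(x_i,y_i)\|^2$. For a real-valued class $\mathcal G$, let $\mathcal R_{\mathbf S}(\mathcal G)=\mathbb E_\epsilon\sup_{g\in\mathcal G}\frac1s\sum_i\epsilon_ig(x_i,y_i)$ be its empirical Rademacher complexity.

**Theorem 3.2** ([6, Theorem 3.3], [7, Lemma A.5]). *Let $\mathcal G$ take values in $[0,1]$. With probability at least $1-\delta$, the empirical and true means of every $g\in\mathcal G$ differ by at most $2\,\mathbb E\mathcal R_{\mathbf S}(\mathcal G)+\sqrt{\log(2/\delta)/(2s)}$. Moreover, for $0<a\le1$,*
$$
\mathcal R_{\mathbf S}(\mathcal G)\lesssim a+\frac1{\sqrt s}\int_a^1\sqrt{\log\mathcal N(\mathcal G,\|\cdot\|_{\mathbf S},\varepsilon)}\,d\varepsilon. \tag{3}
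$$

We apply this to the functions $\frac14\|h(y)-x\|^2$. They take values in $[0,1]$ and are 1-Lipschitz in $h(y)$. It is therefore enough to cover $\mathbf H_N^L$ in $\|\cdot\|_{\mathbf S}$.

### 3.2. Bounded outputs

The following identity is a form of the classical Douglas–Rachford energy estimate; see [8].

**Lemma 3.3.** *If $Rx=A^Ty+\Phi^T(z-u)$, then*
$$\|\Phi x+u\|^2+\|\Phi x-z\|^2=\|z\|^2+\|u\|^2+2\langle Ax,y-Ax\rangle.$$

*Proof.* The left side equals $\|z\|^2+\|u\|^2+2\langle x,\Phi^T(\Phi x-z+u)\rangle$, and $\Phi^T(\Phi x-z+u)=A^T(y-Ax)$. ∎

Put $w^k=z^k+u^k$. Then $z^k=\mathcal S_\vartheta(w^k)$ and $|u_j^k|\le\vartheta_j$. Also $w^{k+1}=\Phi x^{k+1}+u^k$ and $w^{k+1}-w^k=\Phi x^{k+1}-z^k$.

Let $\Delta$ denote the difference of two trajectories with the same input and different starting points $w^0$. Lemma 3.3, applied to the differences with $y=0$, gives
$$
\|\Delta w^k\|^2-\|\Delta w^{k+1}\|^2=\|\Phi\Delta x^{k+1}-\Delta z^k\|^2+2\langle\Delta z^k,\Delta u^k\rangle+2\|A\Delta x^{k+1}\|^2. \tag{4}
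$$
Both $z_j$ and $u_j$ are nondecreasing functions of $w_j$, so $\Delta z_j\Delta u_j\ge0$. Hence the layer map $w^k\mapsto w^{k+1}$ is 1-Lipschitz. So are the maps sending $w$ to $z$, to $u$ and to $z-u$.

**Proposition 3.4.** *For $\|y\|\le1$ and all $k\ge0$,*
$$
\|z^k\|^2+\|u^k\|^2+2\sum_{i=1}^k\sum_j\vartheta_j|z_j^i|\le\frac k2. \tag{5}
$$
*Moreover, $\|w^k\|^2\le k/2$ and $\|u^{k+1}-u^k\|\le1/2$.*

*Proof.* We have $2\langle Ax,y-Ax\rangle\le\|y\|^2/2$. Lemma 3.3 therefore gives $\|w^{k+1}\|^2\le\|z^k\|^2+\|u^k\|^2+\frac12$. On the other hand,
$$\|w^{k+1}\|^2=\|z^{k+1}\|^2+\|u^{k+1}\|^2+2\sum_j\vartheta_j|z_j^{k+1}|.$$
Summing over $k$ proves the first two claims. For $k=0$, the lemma gives $2\|w^1\|^2\le\frac12$. Since the layer map is 1-Lipschitz, $\|u^{k+1}-u^k\|\le\|w^{k+1}-w^k\|\le\|w^1\|\le\frac12$. ∎

### 3.3. Lipschitzness and stability

We parametrize a network by
$$P=AR^{-1/2},\qquad Q=\Phi R^{-1/2},\qquad Z=\sqrt\mu\,R^{-1/2}.$$
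Each of these matrices has norm at most 1, and
$$
\Phi x^{k+1}=QP^Ty+QQ^T(z^k-u^k),\qquad \sqrt\mu\,x^{k+1}=ZP^Ty+ZQ^T(z^k-u^k). \tag{6}
$$
The next argument is the ADMM analogue of the one given for ISTA in [9].

**Theorem 3.5.** *Consider two networks with the same number of rows. Suppose that each of $P,Q,Z,\vartheta$ differs between them by at most $t$ in norm. Then their decoders differ by at most $13L^{3/2}t/\sqrt\mu$ on the unit ball.*

*Proof.* At a fixed $w$, changing the thresholds moves each of $z$ and $u$ by at most $t$. By (6), at a point with $\|w\|\le\sqrt L$ the two layer maps differ by at most $2t+2\sqrt Lt+3t\le7\sqrt Lt$.

Both layer maps are 1-Lipschitz, so Proposition 3.4 shows that the two values of $w^L$ differ by at most $7L^{3/2}t$. By (6) again, the two values of $\sqrt\mu\,x^{L+1}$ differ by at most $2t+2\sqrt Lt+2t+7L^{3/2}t$. Finally, $\sigma$ is 1-Lipschitz. ∎

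To compare networks with different numbers of rows, we need a finer estimate. It allows the part $\Phi^Tg^k$ of a perturbation to be large, provided that $g^k$ varies slowly and has small entries.

**Lemma 3.6** (Proof in the supplementary material). *Let $(x^k,z^k,u^k)$ be the trajectory of a network. Let $(\hat x^k,\hat z^k,\hat u^k)$ start from zero and obey the same recursion, except that*
$$R\hat x^{k+1}=A^Ty+\Phi^T(\hat z^k-\hat u^k)+f^k+\Phi^Tg^k,\qquad g^0=0.$$
*Then*
$$
\sqrt{\frac\mu2}\,\|\hat x^{L+1}-x^{L+1}\|\le\sum_{k=0}^L\|R^{-1/2}f^k\|+\sum_{k=1}^L\|g^k-g^{k-1}\|+\Big(2\sum_{k=1}^L|\langle\hat z^k-z^k,g^k\rangle|\Big)^{1/2}.
$$

### 3.4. Reducing the redundancy

We first show that, over all inputs together, only a limited number of rows ever exceed the threshold. The tool is a reweighting result of Cohen, Lee, Musco, Musco, Peng and Sidford.

**Lemma 3.7** ([10, Lemma 1]). *Let $\Phi\in\mathbb R^{N\times n}$ and $\tau>0$. There is a diagonal matrix $\Omega$ with diagonal entries in $[0,1]$, at most $n/\tau$ of them different from 1, such that all leverage scores of $\Omega\Phi$ are at most $\tau$. That is, $(\Omega\Phi X)_j^2\le\tau\|\Omega\Phi X\|^2$ for all $j$ and all $X\in\mathbb R^n$.*

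The following consequence is akin to the sensitivity bounds used in robust regression [11].

**Lemma 3.8.** *For $E>0$, let $\mathcal X=\{X:\sum_j\min\{\langle\phi_j,X\rangle^2,\theta^2\}\le E\}$. Then the set*
$$J=\{j:\ |\langle\phi_j,X\rangle|>\theta\text{ for some }X\in\mathcal X\}$$
*has at most $nE/\theta^2$ elements.*

*Proof.* Apply Lemma 3.7 with $\tau<\theta^2/E$. We claim that $\tau\|\Omega\Phi X\|^2<\theta^2$ on $\mathcal X$. Otherwise, shrinking a counterexample gives $X\in\mathcal X$ with $\tau\|\Omega\Phi X\|^2=\theta^2$. Then $(\Omega\Phi X)_j^2\le\min\{\langle\phi_j,X\rangle^2,\theta^2\}$ for every $j$. Summing gives $\theta^2/\tau\le E$, a contradiction.

By the claim, no row with $\Omega_{jj}=1$ belongs to $J$. Thus $|J|\le n/\tau$, and we let $\tau$ increase to $\theta^2/E$. ∎

**Theorem 3.9.** *For every $\Phi$ with $R\succeq\mu\,\mathrm{Id}$, there is $\Phi'$ with at most $N_*$ rows such that $\Phi'^T\Phi'=\Phi^T\Phi$ and $h_{\Phi'}=h_\Phi$. Consequently,*
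$$\mathbf H_N^L=\mathbf H_{N_*}^L\qquad\text{for all }N\ge N_*.$$

*Proof.* Let $\|y\|\le1$ and $X^k=x^1+\dots+x^k$. Summing the last line of (2) gives $\Phi X^k=u^k+\sum_{i\le k}z^i$. The function $a\mapsto\min\{a^2,\theta^2\}$ is $2\theta$-Lipschitz. Hence, for $k\le L$, (5) gives
$$
\sum_j\min\{\langle\phi_j,X^k\rangle^2,\theta^2\}\le\|u^k\|^2+2\theta\sum_{i\le k}\|z^i\|_1\le\frac L2=:E.
$$
Let $J$ be the set in Lemma 3.8. It does not depend on $y$. For $j\notin J$ and $k\le L$, induction gives $z_j^k=0$ and $u_j^k=\langle\phi_j,X^k\rangle$.

Put $S_0=\sum_{j\notin J}\phi_j\phi_j^T$. The rows outside $J$ contribute $S_0$ to $R$ and $-S_0X^k$ to $\Phi^T(z^k-u^k)$. Also $\|S_0^{1/2}X^k\|^2\le\|u^k\|^2\le E$.

Replace these rows by $q=\lceil E/\theta^2\rceil$ stacked copies of the matrix $q^{-1/2}S_0^{1/2}$. This preserves $S$, and every new row $\phi$ satisfies $|\langle\phi,X^k\rangle|\le\theta$. By induction on $k$, the new rows have zero $z$-coordinates and make the same contribution $-S_0X^k$. Thus $x^1,\dots,x^{L+1}$ are unchanged. The number of rows is $|J|+nq\le n(1+2E/\theta^2)$. ∎

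When $\theta$ is small, $N_*$ is large. We can then discard many more rows, at the price of a small error.

**Theorem 3.10** (Proof in the supplementary material). *For every $\varepsilon\in(0,1]$, there is an integer $M\in[n,2nK]$ with*
$$
M\lesssim n\Lambda^6\min\Big\{1+\frac{L^2U^2}{\mu\varepsilon^2},\ \frac{nL^2}{\mu^2\varepsilon^4}\Big\}
$$
*such that, for every training set, each $h\in\mathbf H_N^L$ satisfies $\|h-\tilde h\|_{\mathbf S}\le\varepsilon$ for some $\tilde h\in\widetilde{\mathbf H}_M^L$.*

### 3.5. Covering numbers for chaining

**Proposition 3.11.** *Let $H(\varepsilon)=\log\mathcal N(\mathbf H_N^L,\|\cdot\|_{\mathbf S},\varepsilon)$. For $\varepsilon>0$,*
$$
H(\varepsilon)\le3n\bar N\log\Big(1+\frac{26L^{3/2}}{\sqrt\mu\,\varepsilon}\Big). \tag{7}
$$
*For $1/s\le\varepsilon\le1$,*
$$
H(\varepsilon)\lesssim n^2\Lambda^7\min\Big\{K,\ 1+\frac{L^2U^2}{\mu\varepsilon^2},\ \frac{nL^2}{\mu^2\varepsilon^4}\Big\}. \tag{8}
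$$

*Proof.* By comparison of volumes, any subset of a ball of radius $b$ in a $p$-dimensional normed space contains a $t$-net with at most $(1+2b/t)^p$ points.

By Theorem 3.9, we may assume that there are $\bar N$ rows. The triples $(P,Q,Z)$ then lie in a unit ball of dimension at most $3n\bar N$. Theorem 3.5 gives (7), and (7) gives the first entry in (8).

In $\widetilde{\mathbf H}_M^L$, thresholds above $\sqrt L$ can be lowered to $\sqrt L$ without changing the decoder, by Proposition 3.4. So we may assume $\|\vartheta\|\le\sqrt{ML}$, and the same argument gives
$$
\log\mathcal N(\widetilde{\mathbf H}_M^L,\|\cdot\|_{\mathbf S},\varepsilon/2)\le4nM\log\Big(1+\frac{52\sqrt M L^2}{\sqrt\mu\,\varepsilon}\Big).
$$
For $n\le M\le2nK$ and $\varepsilon\ge1/s$, the right side is at most $CnM\Lambda$. Theorem 3.10 with accuracy $\varepsilon/2$ gives the other two entries. ∎

### 3.6. Generalization error bounds

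**Theorem 3.12.** *Let $A$ and $\lambda,\rho,B>0$ be arbitrary, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathbf H_N^L$ satisfies*
$$
\mathrm{GE}(h)\le CB^2\left(\min\left\{\sqrt{\frac{n\,(N\wedge N_*)\log(2L/\mu)}{s}},\ \ n^{5/4}\Lambda^5\sqrt{\frac D{\mu s}}\right\}+\sqrt{\frac{\log(2/\delta)}s}\right).
$$
*With $N=N_*$, the bound holds simultaneously for all decoders of all redundancies.*

*Proof.* By Theorem 3.2, it suffices to bound the Rademacher complexity $\mathcal R$ of the loss class for every training set.

Insert (7) into (3) and let $a\to0$. Since $\int_0^1\sqrt{\log(1+b/\varepsilon)}\,d\varepsilon\le\sqrt{\log(e(1+b))}$, we obtain the first entry of the minimum. In particular, $\mathcal R\lesssim n\sqrt{\Lambda K/s}$. Together with $\mathcal R\le1$, this accounts for the term $K\wedge s$ of $D$.

Next take $a=1/s$. The middle entry of (8) gives
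$$\mathcal R\lesssim n\Lambda^{9/2}\,\frac{1+LU}{\sqrt{\mu s}},$$
which accounts for the term $1+\theta^2KL^2$.

Keep $a=1/s$, and use the first and last entries of (8). For $b=\sqrt nL/\mu$, we have $\int_0^\infty\min\{\sqrt K,b\varepsilon^{-2}\}\,d\varepsilon=2(b\sqrt K)^{1/2}$. Hence
$$\mathcal R\lesssim n^{5/4}\Lambda^{7/2}\sqrt{\frac{L\sqrt K}{\mu s}}.$$

Finally, let $a=(n^3L^2/(\mu^2s))^{1/4}\ge1/s$. If $a\le1$, the last entry of (8) gives
$$\mathcal R\lesssim\Lambda^{7/2}a=n^{3/4}\Lambda^{7/2}\sqrt{\frac{L\sqrt s}{\mu s}}.$$
If $a>1$, this bound is trivial. The last two displays account for the term $L\sqrt{K\wedge s}$. The final assertion follows from Theorem 3.9. ∎

**Theorem 3.13** (Proof in the supplementary material). *Define the decoders with the sign printed in [4]. Then Theorem 3.9 holds with $N_*$ replaced by $N_*^-=\lfloor n(1+2\cdot36^L/\theta^2)\rfloor$. With probability at least $1-\delta$, every such decoder with $N$ rows and $R\succeq\mu\,\mathrm{Id}$ satisfies*
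$$
\mathrm{GE}(h)\le CB^2\left(\sqrt{\frac{n\,(N\wedge N_*^-)\,(L+\log(1/\mu))}s}+\sqrt{\frac{\log(2/\delta)}s}\right).
$$

**Comparison with related work:** The bounds of [4, 5] grow like $\sqrt{NL}$. The bound for the analysis-based network DECONET [12] also grows with the redundancy. Theorems 3.12 and 3.13 are never of larger order than the bound of [4], and they stay finite as $N\to\infty$.

Logarithmic dependence on depth was obtained for ISTA-type networks in [9, 13]; see also the survey [14]. Those bounds count parameters. The norm-based bounds of [15] concern ISTA and ADMM networks with free weight matrices and involve products of layer norms. They do not treat a learned analysis operator. The regularizer $\|\Phi x\|_1$ itself can be approximated with few rows [16], but it does not determine the iterates of a finite network.

To our knowledge, no earlier bound for ADMM-DAD is independent of $N$, and no earlier lower bound shows what such independence costs in depth.

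## 4. Tightness of the bounds

We construct operators for which an unmeasured coordinate of the output follows any prescribed sign pattern. The minimizer of the generalized LASSO problem encodes the pattern, and a convergence estimate shows that $L$ layers come close enough to it.

For odd $d$, write $x=(a,t)$ with $a=(a_0,\dots,a_d)$ and $t\in\mathbb R$, and let $Ax=a$. Denote the $t$-coordinate of a decoder by $h_t$. Put
$$
M=2^d,\qquad J=2dM,\qquad \gamma=\frac1{8d^2},\qquad y_\xi=\frac{(1,\xi)}{2d}\quad\text{for }\xi\in\{0,1\}^d.
$$
Then $\|y_\xi\|^2\le1/2$.

**Proposition 4.1** (Proof in the supplementary material). *Let $\theta_1>0$ and $W=\sqrt J\theta_1$. Suppose that $\frac12(1\wedge W)\le\theta_2\le1\wedge W$, that $0<\eta\le\gamma/(64d)$, and that*
$$
L\ge CT\log\Big(2+\frac W\eta\Big),\qquad T=d^5\Big(1+W^2+\frac W\eta+\frac{\eta\sqrt M}W+\eta^2\sqrt M\Big). \tag{9}
$$
*For every $F:\{0,1\}^d\to\{\pm1\}$, there is a network with $J$ rows of threshold $\theta_1$, two rows of threshold $\theta_2$, and $R\succeq\mathrm{Id}$, such that $F(\xi)h_t(y_\xi)\ge\eta/2$ for all $\xi$.*

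**Theorem 4.2.** *Suppose that $AA^T=\mathrm{Id}$, $\theta\le1$, $N\ge2n$, and $n>m\ge1+\log_2\min\{K,s,L^4\}$. There is a distribution with $y=Ax$ and $\|x\|\le B$ for which*
$$
\mathbb E\sup_{h\in\mathbf H_N^L}\mathrm{GE}(h)\ge cB^2\Lambda^{-21}\sqrt{\frac Ds}.
$$

*Proof.* After a rotation, $A=[\mathrm{Id}\,|\,0]$. Put $M_0=\min\{K,s,L^4\}$ and $\Gamma=C_0\Lambda^6$, where $C_0$ is a large absolute constant. Since $\theta\le1$, we have $U^2\le2L$, and hence $D\le3M_0$.

Suppose first that $D<6\Gamma^5$. Let $x$ be uniform on $\{0,e_n\}$. Then $y=0$ and $h(y)=0$, so the loss is a fair Bernoulli variable. The expected generalization error is at least $c/\sqrt s$, which suffices.

From now on, $D\ge6\Gamma^5$. Then $M_0\ge2\Gamma^5$ and $L\ge\Gamma$.

*Choice of parameters.* Let $d$ be the largest odd integer with $M=2^d\le M_0/\Gamma^5$. Then $M\ge M_0/(4\Gamma^5)$, $d+1\le m$, $d\le2\Lambda$ and $J\le K/\Gamma^4$. Set
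$$
q_1=\Big\lfloor\frac K{\Gamma^4J}\Big\rfloor,\qquad W=\theta\sqrt{Jq_1},\qquad q_2=\Big\lfloor\frac{(1\wedge W)^2}{\theta^2}\Big\rfloor,\qquad \theta_i=\theta\sqrt{q_i}.
$$
We have $q_1\ge1$, $1\le q_2\le Jq_1$ and $U/(2\Gamma^2)\le W\le U/\Gamma^2$. The condition on $\theta_2$ in Proposition 4.1 holds. Set also
$$
\eta=\frac{\eta_0}\Gamma,\qquad \eta_0=\min\Big\{1,\ \frac{\sqrt L}{M_0^{1/4}},\ \frac{LU}{\sqrt{M_0}}\Big\}.
$$
From $M_0\le L^4$ and $U^2\le2L$ we get $\eta_0\ge U/(2L)$. The five terms in the bracket in (9) are therefore at most
$$L/\Gamma,\qquad 2L/\Gamma^4,\qquad 2L/\Gamma,\qquad 2L/\Gamma^{3/2},\qquad L/\Gamma^2,$$
respectively. Thus $T\log(2+W/\eta)\lesssim L/C_0$. For large $C_0$, all hypotheses of Proposition 4.1 hold.

*Membership in $\mathbf H_N^L$.* A row $\phi$ with threshold $\theta\sqrt q$ can be replaced by $q$ copies of $\phi/\sqrt q$ with threshold $\theta$. By homogeneity of soft thresholding, this changes neither $R$ nor the iterates $x^k$.

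Place $a$ in the first $d+1$ coordinates of $\mathbb R^n$ and $t$ in the last one. For each unused coordinate $i$, add the row $e_i$. The unused coordinates decouple and stay zero. The resulting operator has threshold $\theta$, satisfies $R\succeq\mathrm{Id}$, and has at most $3Jq_1+n\le N$ rows.

*The distribution.* Draw $\xi\in\{0,1\}^d$ and $b\in\{\pm1\}$ uniformly and independently. Let $x$ have $a=y_\xi$, $t=b/2$ and all other coordinates zero. The true loss minus the empirical loss equals $\frac1s\sum_ib_ih_t(y_i)$ plus a term that does not depend on the signs $b_i$. The symmetry $(b_i)\mapsto(-b_i)$ and Proposition 4.1 give
$$
\mathbb E\sup_h\mathrm{GE}(h)\ge\mathbb E\sup_h\frac1s\sum_ib_ih_t(y_i)\ge\frac\eta{2s}\sum_\xi\mathbb E|Y_\xi|,\qquad Y_\xi=\sum_{i:\,\xi_i=\xi}b_i.
$$
With $\nu=s/M\ge1$, we have $\mathbb EY_\xi^2=\nu$ and $\mathbb EY_\xi^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|Y_\xi|\ge\sqrt\nu/2$. Therefore
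$$
\mathbb E\sup_h\mathrm{GE}(h)\ge\frac\eta4\sqrt{\frac Ms}\ge\frac1{8\Gamma^{7/2}}\sqrt{\frac{\eta_0^2M_0}s}.
$$
Finally, $\eta_0^2M_0=\min\{M_0,L\sqrt{M_0},L^2U^2\}$. If $M_0=K\wedge s$, this is at least $D-1$. If $M_0=L^4$, it is at least $L^2U^2/2\ge(D-1)/2$. In both cases it is at least $D/4$. ∎

**Remark 4.3.** Fix $\mu$, and let $n$ be logarithmic in the other parameters, as Theorem 4.2 allows. The upper and lower bounds then agree up to logarithms.

- For fixed $\theta\le1$, the rate is $\sqrt{\min\{N,L,s\}/s}$. Thus a bound of order $s^{-1/2}$ that is independent of $N$ and polynomial in $n$ must contain the factor $\sqrt L$, up to logarithms.
- We always have $D\le\min\{s,L\sqrt s,3L^3\}$. This order is attained for $\theta^2=1\wedge(L/s)$ and large $N$. The worst-case rate is therefore $1$ for $s\le L^2$, then $(L^2/s)^{1/4}$ for $L^2\le s\le L^4$, and $(L^3/s)^{1/2}$ for $s\ge L^4$. The suppressed logarithms include $\log(1+1/\theta)$.

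## 5. Conclusion and future work

The number of rows that ADMM-DAD can use is limited by its depth. This yields generalization bounds that hold for every redundancy, and the quantity $D$ in (1) gives their optimal dependence on $N$, $L$, $s$ and $\theta\le1$, up to logarithms.

The optimal powers of $n$ and of the logarithms remain open, and we do not claim that Theorem 3.13 is optimal. Our lower bound concerns the uniform error over the class of Definition 3.1. Smaller classes, such as tight frames, or the decoders selected by a particular training algorithm, may generalize better.

## Supplementary material

### Proof of Lemma 3.6

Let $\Delta$ denote hatted minus unhatted variables. Put $\bar u^k=\Delta u^k-g^k$ and $a_k^2=\|\Delta z^k\|^2+\|\bar u^k\|^2$, so that $a_0=0$. We have
$$\Delta x^{k+1}=\bar x^k+R^{-1}f^k,\qquad \bar x^k=R^{-1}\Phi^T(\Delta z^k-\bar u^k).$$
Lemma 3.3 with $y=0$ gives $\|\Phi\bar x^k+\bar u^k\|\le a_k$. Moreover,
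$$\Delta z^{k+1}+\bar u^{k+1}=(\Phi\bar x^k+\bar u^k)+\Phi R^{-1}f^k-(g^{k+1}-g^k).$$
This vector has norm at most $a_k+b_k$, where $b_k=\|R^{-1/2}f^k\|+\|g^{k+1}-g^k\|$. Since $\langle\Delta z^{k+1},\Delta u^{k+1}\rangle\ge0$, expanding its square gives
$$a_{k+1}^2\le(a_k+b_k)^2+c_{k+1},\qquad c_k=2|\langle\Delta z^k,g^k\rangle|.$$
By induction, $a_L\le\sum_{k<L}b_k+(\sum_{k\le L}c_k)^{1/2}$. It remains to note that $\sqrt\mu\|\Delta x^{L+1}\|\le\sqrt2a_L+\|R^{-1/2}f^L\|$. ∎

### Proof of Theorem 3.10

We sample rows at random, in the spirit of Maurey's empirical method as used in [7]. By Theorem 3.9, we may assume that $\Phi$ has $\bar N$ rows.

For each input $y_i$, put $v^0=0$ and $v^k=2u^k-u^{k-1}$. By (2) and Proposition 3.4, for $1\le k\le L$,
$$
z^k-u^k=\Phi x^k-v^k,\quad \|v^k\|_\infty\le3\theta,\quad \|v^k\|\le3(U\wedge\sqrt L),\quad \|v^k-v^{k-1}\|\le\tfrac32. \tag{10}
$$
The first identity also holds for $k=0$.

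**Step 1: Grouping the rows.** This step is a variant of outlier removal [17]. Write $\Phi=VT$, where $V^TV=\mathrm{Id}$ and $T\in\mathbb R^{n\times n}$. Then $\|R^{-1/2}T^T\|\le1$. Let $\nu_j$ be the rows of $V$, and put
$$H_I=L^{-1}\mathrm{Id}+\sum_{j\in I}\nu_j\nu_j^T,\qquad r=2n\log(1+L)\le2n\Lambda.$$

Given a nonempty set $J$ of rows, choose $I\subseteq J$ minimizing $\log\det H_I-r|I|/|J|$. Comparison with $J$ gives $r|J\setminus I|/|J|\le n\log(1+L)$, so $|I|\ge|J|/2$. For $j\in I$, comparison with $I\setminus\{j\}$ gives
$$\nu_j^TH_I^{-1}\nu_j\le-\log(1-\nu_j^TH_I^{-1}\nu_j)\le r/|J|.$$

Remove $I$ and repeat. This partitions the rows into at most $G=\lfloor1+\log_2\bar N\rfloor\lesssim\Lambda$ groups. For $j$ in a group $I$, put $\zeta_j=H_I^{-1/2}\nu_j$. Then
$$
\|\zeta_j\|^2\le\frac r{|I|},\qquad \sum_{j\in I}\zeta_j\zeta_j^T\preceq\mathrm{Id},\qquad \sum_IH_I\preceq2G\,\mathrm{Id}. \tag{11}
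$$

**Step 2: Sampling.** Fix $\kappa\in(0,\frac12]$ and let $p=\lceil C_1n\Lambda^4/\kappa^2\rceil$, with $C_1$ a large absolute constant. From each group $I$, draw $p$ indices uniformly and independently. Let $\omega_j$ be $|I|/p$ times the number of draws of $j$, so that $\mathbb E\omega_j=1$.

Let $\mathcal E$ be the event that, for all groups, all $s$ inputs and all $k\le L$,
$$
\Big\|\sum_{j\in I}(\omega_j-1)\zeta_j\zeta_j^T\Big\|\le\frac\kappa{2G},\qquad
\frac1{\theta\sqrt{|I|}}\Big\|\sum_{j\in I}(\omega_j-1)v_j^k\zeta_j\Big\|\le\kappa.
$$
We use the matrix Bernstein inequality [18, Theorem 1.6]. For independent centered $d_1\times d_2$ matrices $Y_l$ with $\|Y_l\|\le b$, it states that
$$\mathbb P\Big(\Big\|\sum_lY_l\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{\mathsf v+bt/3}\Big),$$
where $\mathsf v=\max\{\|\sum_l\mathbb EY_lY_l^T\|,\|\sum_l\mathbb EY_l^TY_l\|\}$.

By (10) and (11), the first sum has $b\le2r/p$ and $\mathsf v\le r/p$. The second, including its normalization, has $b\le6\sqrt r/p$ and $\mathsf v\le9r/p$. Each of the at most $G(1+sL)$ nontrivial conditions thus fails with probability at most $2ne^{-cC_1\Lambda}$. Hence $\mathbb P(\mathcal E)\ge\frac12$.

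Put $d_j=\sqrt{\omega_j/(1+\kappa)}$ and $\Omega=\operatorname{diag}(d_j)$. On $\mathcal E$, (11) gives $\sum_j\omega_j\nu_j\nu_j^T\preceq(1+\kappa)\mathrm{Id}$. Thus, on $\mathcal E$,
$$
\Phi^T\Omega^2\Phi\preceq S,\qquad
\tilde H_I:=L^{-1}\mathrm{Id}+\sum_{j\in I}d_j^2\nu_j\nu_j^T\succeq\frac{1-\kappa/2}{1+\kappa}H_I\succeq\tfrac12H_I. \tag{12}
$$

Define $E_I(v)=\sum_{j\in I}(d_j^2-1)v_j\zeta_j$, and note that $d_j^2-1=(\omega_j-1-\kappa)/(1+\kappa)$. For deterministic $v$, separating the variance from the mean and using (11) gives
$$
\mathbb E\sum_I\|E_I(v)\|^2\le\Big(\frac rp+\kappa^2\Big)\|v\|^2\le2\kappa^2\|v\|^2. \tag{13}
$$
On $\mathcal E$, we also have
$$\|E_I(v^k)\|\le4\kappa\theta\sqrt{|I|}. \tag{14}$$

**Step 3: The smaller network.** On $\mathcal E$, put $\Psi=(S-\Phi^T\Omega^2\Phi)^{1/2}$ and stack the rows as $\tilde\Phi=[\Omega\Phi;\Psi]$. Give row $j$ of $\Omega\Phi$ the threshold $d_j\theta$, and give the rows of $\Psi$ the threshold zero. This network has the same matrix $R$ and at most $M=n+\min\{\bar N,Gp\}$ nonzero rows. Denote its decoder by $\tilde h$ and its thresholded variables by $\tilde z^k$.

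The sequence
$$\hat x^k=x^k,\qquad \hat z^k=[\Omega z^k;\Psi x^k],\qquad \hat u^k=[\Omega u^k;0]$$
satisfies the last two updates of the new network exactly. By (10),
$$\Phi^T(z^k-u^k)=Sx^k-\Phi^Tv^k,\qquad \tilde\Phi^T(\hat z^k-\hat u^k)=Sx^k-\Phi^T\Omega^2v^k.$$
So it satisfies the first update with residual
$$e^k=\Phi^T(\Omega^2-\mathrm{Id})v^k=T^T\sum_IH_I^{1/2}E_I(v^k).$$

**Step 4: First estimate.** By (11), $\|R^{-1/2}e^k\|^2\le2G\sum_I\|E_I(v^k)\|^2$. Apply Lemma 3.6 to the new network, with $f^k=e^k$ and $g^k=0$. By (10) and (13),
$$
\mu\,\mathbb E\big[1_{\mathcal E}\|h-\tilde h\|_{\mathbf S}^2\big]\lesssim\Lambda\kappa^2L^2U^2. \tag{15}
$$

**Step 5: Second estimate.** Put $\pi_I^k=\tilde H_I^{-1}H_I^{1/2}E_I(v^k)$, and define
$$f^k=L^{-1}T^T\sum_I\pi_I^k,\qquad g_j^k=d_j\langle\nu_j,\pi_I^k\rangle\quad(j\in I).$$
Let $g^k$ vanish on the rows of $\Psi$. Then $e^k=f^k+\tilde\Phi^Tg^k$ and $g^0=0$. On $\mathcal E$, (12) gives
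$$L^{-1}\|\pi_I^k\|^2+\sum_{j\in I}(g_j^k)^2=\langle\pi_I^k,\tilde H_I\pi_I^k\rangle\le2\|E_I(v^k)\|^2.$$
By linearity, the same holds for increments in $k$. Using (10), (13) and $\|R^{-1/2}f^k\|^2\le GL^{-2}\sum_I\|\pi_I^k\|^2$, we obtain
$$\mathbb E\big[1_{\mathcal E}\|R^{-1/2}f^k\|^2\big]\lesssim G\kappa^2,\qquad \mathbb E\big[1_{\mathcal E}\|g^k-g^{k-1}\|^2\big]\lesssim\kappa^2.$$

Next, (11), (12) and (14) give $|g_j^k|\le2d_j\|\zeta_j\|\|E_I(v^k)\|\le8\kappa\sqrt r\,d_j\theta$. Therefore
$$
\sum_{k=1}^L|\langle\hat z^k-\tilde z^k,g^k\rangle|\le8\kappa\sqrt r\Big(\sum_{k,j}d_j^2\theta|z_j^k|+\sum_{k,j}d_j\theta|\tilde z_j^k|\Big).
$$
The first sum in the bracket has expectation at most $L/4$, by (5) and $\mathbb Ed_j^2\le1$. The second is at most $L/4$, by (5) for the new network. Lemma 3.6 now gives
$$
\mu\,\mathbb E\big[1_{\mathcal E}\|h-\tilde h\|_{\mathbf S}^2\big]\lesssim\Lambda\kappa^2L^2+\kappa L\sqrt{n\Lambda}. \tag{16}
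$$

**Step 6: Choice of $\kappa$.** In (15) and (16), respectively, take
$$\kappa=c\min\Big\{1,\frac{\sqrt\mu\,\varepsilon}{\sqrt\Lambda\,LU}\Big\}\qquad\text{and}\qquad\kappa=\frac{c\mu\varepsilon^2}{L\sqrt{n\Lambda}}.$$
For small $c$, either choice makes the expectation at most $\varepsilon^2/2$. Since $\mathbb P(\mathcal E)\ge\frac12$, some outcome in $\mathcal E$ has $\|h-\tilde h\|_{\mathbf S}\le\varepsilon$. Finally, $M\le2nK$ and $M\lesssim n\Lambda^5/\kappa^2$. Taking the larger of the two values of $\kappa$ proves the theorem. ∎

### Proof of Theorem 3.13

With the printed sign, put $w=\Phi x^{k+1}-u^k$. Then $z^{k+1}=\mathcal S_\theta(w)$ and $u^{k+1}=2u^k+w-\mathcal S_\theta(w)$, and (6) still holds. It follows that one layer is 6-Lipschitz in the norm $\|z\|+\|u\|$. Likewise, $n_k=\|z^k\|+\|u^k\|$ satisfies $n_{k+1}\le2+6n_k$. Hence $\|\Phi x^{k+1}\|\le1+n_k\le6^k$.

Let $X^k=x^1+\dots+x^k$ and $Y^k=x^k-X^{k-1}$. For $k\le L$, we have $\|\Phi Y^k\|^2\le36^L=:E$. If $z_j^i=0$ for all $i<k$, then $u_j^{k-1}=\langle\phi_j,X^{k-1}\rangle$, and the quantity thresholded at step $k$ is $\langle\phi_j,Y^k\rangle$.

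Thus every row outside the set $J$ of Lemma 3.8 has $z_j^k=0$ and $u_j^k=\langle\phi_j,X^k\rangle$ for $k\le L$. Since $\|S_0^{1/2}Y^k\|^2\le E$, the replacement in the proof of Theorem 3.9 again preserves the decoder. It leaves at most $N_*^-$ rows.

Now change $(P,Q,Z)$ by at most $t$. At the state $(z^k,u^k)$, this moves $w$ by at most $2\cdot6^kt$, and the next state by at most $4\cdot6^kt$. After $L$ layers, the states differ by at most $4L6^{L-1}t$. By (6), the decoders differ by at most $3L6^Lt/\sqrt\mu$.

The proof of (7) therefore bounds the logarithm of the covering number by
$$3n(N\wedge N_*^-)\log\Big(1+\frac{6L\cdot6^L}{\sqrt\mu\,\varepsilon}\Big).$$
Theorem 3.2 with $a\to0$ completes the proof. ∎

### Proof of Proposition 4.1

**Step 1: Representing $F$.** In the Fourier expansion of $F$ on the cube, the absolute values of the coefficients sum to at most $\sqrt M$. Splitting large coefficients into equal parts, we write $F$ as a combination of at most $2M$ parities $(-1)^{\sum_{i\in I}\xi_i}$, with coefficients of modulus at most $M^{-1/2}$.

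For odd $d$ and $q\in\{0,\dots,d\}$, the usual representation of parity by thresholds reads
$$(-1)^q=\sum_{l=1}^d(-1)^l\operatorname{sign}\big(q-l+\tfrac12\big).$$
Using vectors $\omega_j$ of the form $(\frac12-l,\mathbf 1_I)/(2d)$, and padding with zero coefficients, we obtain for all $\xi$
$$
F(\xi)=\frac1{\sqrt M}\sum_{j=1}^Jc_j\operatorname{sign}\langle\omega_j,y_\xi\rangle,\qquad |c_j|\le1,\quad\|\omega_j\|\le1,\quad|\langle\omega_j,y_\xi\rangle|\ge\gamma. \tag{17}
$$

**Step 2: The operator.** Put
$$g=\min\Big\{\eta,\frac\gamma{16W}\Big\},\qquad \varphi_0=\frac{gW\gamma}{4d\eta\sqrt M},\qquad \varphi=\varphi_0\wedge\theta_2.$$
The rows are
$$
\phi_j=\frac g{\sqrt J}\Big(\omega_j,\ -\frac\varphi{\varphi_0}\frac{\gamma c_j}{2\eta}\Big)\quad(1\le j\le J),\qquad \phi_\pm=(2d\eta\,e_0,\ \pm1),
$$
with thresholds $\theta_1$ and $\theta_2$, respectively. The Frobenius norm gives $\|\Phi\|\le3$. The rows $\phi_\pm$ give $\langle x,Rx\rangle\ge\|a\|^2+2t^2$, so $R\succeq\mathrm{Id}$.

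**Step 3: A fixed point.** Fix $\xi$. We may assume $F(\xi)=1$, since reflecting $t$ exchanges $\phi_\pm$ and changes the signs of all $c_j$. Define
$$u_j^*=\theta_1\operatorname{sign}\langle\omega_j,y_\xi\rangle,\qquad u_+^*=\theta_2,\qquad u_-^*=\theta_2-\varphi\ge0.$$
By (17), the $t$-component of $\Phi^Tu^*$ is $-\varphi+\varphi=0$. Let $a^*$ be $y_\xi$ minus the $a$-component of $\Phi^Tu^*$. Put $t^*=2d\eta a_0^*$, $x^*=(a^*,t^*)$ and $z^*=\Phi x^*$. Then $A^T(Ax^*-y_\xi)+\Phi^Tu^*=0$. Moreover,
$$\|a^*-y_\xi\|\le gW+4d\eta\theta_2\le\gamma/8,\qquad |t^*-\eta|\le\eta/32.$$
In particular, $\|x^*\|\le1$.

We have $z_-^*=0$ and $z_+^*=2t^*$. For $j\le J$, the inequality $1-\frac18-\frac{33}{64}\ge\frac14$ shows that $z_j^*$ has the sign of $u_j^*$ and that
$$\frac{g\gamma}{4\sqrt J}\le|z_j^*|\le\frac{2g}{\sqrt J}.$$
Hence $z^*=\mathcal S_\vartheta(z^*+u^*)$, so $(x^*,z^*,u^*)$ is a fixed point of (2).

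**Step 4: Rate of convergence.** Let $\Delta$ denote the difference from this fixed point, and put $E_k=\|\Delta w^k\|^2$. By (4), $E_k\le E_0\lesssim(\eta+W)^2$.

Fix $k$, and abbreviate $z=z^k$, $u=u^k$, $x=x^{k+1}$ and $b=\Phi\Delta x-\Delta z$. By (4),
$$\mathcal Q:=E_k-E_{k+1}=\|b\|^2+2\sum_j\Delta z_j\Delta u_j+2\|\Delta a\|^2,$$
and every summand is nonnegative. We prove that $E_k\lesssim T\mathcal Q$.

*The variable $u$.* Consider a row other than $\phi_-$. If $\Delta u_j\ne0$, then $z_j$ is zero or has the sign opposite to $z_j^*$. So $|\Delta z_j|\ge|z_j^*|$, and
$$(\Delta u_j)^2\le\frac{2\vartheta_j}{|z_j^*|}\Delta z_j\Delta u_j\lesssim\frac W{g\gamma}\Delta z_j\Delta u_j.$$
The $t$-component of the $x$-update says that $b+\Delta u$ is orthogonal to the last column of $\Phi$. This column has norm at most 3, and its entry in the row $\phi_-$ is $-1$. It follows that $|\Delta u_-|\lesssim\|b\|+(\sum_{j\ne-}(\Delta u_j)^2)^{1/2}$. Hence
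$$\|\Delta u\|^2\lesssim\Big(1+\frac W{g\gamma}\Big)\mathcal Q. \tag{18}$$

*The variable $z$.* Since $b_-=2d\eta\Delta a_0-\Delta t-z_-$, we have $|\Delta t|\le|z_-|+2\sqrt{\mathcal Q}$. Thus
$$\|\Delta z\|\le3\|\Delta x\|+\|b\|\lesssim|z_-|+\sqrt{\mathcal Q}. \tag{19}$$

Suppose that $j\in\{+,-\}$ and $z_j<0$. Then $u_j=-\theta_2$, while $u_j^*\ge0$ and $z_j^*\ge0$. So $\theta_2|z_j|\le\mathcal Q$ and $|z_j|\le\sqrt{E_0}$, which gives
$$z_j^2\le\sqrt{E_0}\,\mathcal Q/\theta_2. \tag{20}$$

We bound $z_-$ in three cases.

- If $z_-<0$, then (20) applies.
- If $0\le z_-\le6\eta$, then $\Delta z_-\Delta u_-=\varphi z_-$. Hence $z_-^2\le6\eta\mathcal Q/\varphi$.
- If $z_->6\eta$, we use
$$z_++z_-=2t^*+4d\eta\Delta a_0-b_+-b_-\le3\eta+3\sqrt{\mathcal Q}.$$
This gives $z_-\le6\sqrt{\mathcal Q}+2\max\{-z_+,0\}$, and (20) bounds the last term.

Combining these cases with (18) and (19), we get
$$E_k\lesssim\Big(1+\frac W{g\gamma}+\frac\eta{\varphi_0}+\frac{\eta+W}{\theta_2}\Big)\mathcal Q.$$
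Since $1/g\le1/\eta+16W/\gamma$ and $1/\theta_2\le2(1+1/W)$,
$$
\frac W{g\gamma}\lesssim\frac{d^2W}\eta+d^4W^2,\qquad
\frac\eta{\varphi_0}\lesssim\frac{d^3\eta\sqrt M}W+d^5\eta^2\sqrt M,\qquad
\frac{\eta+W}{\theta_2}\lesssim1+W+\frac\eta W.
$$
This proves $E_k\lesssim T(E_k-E_{k+1})$.

**Step 5: The output.** By Step 4 and (9), $E_L\le E_0e^{-cL/T}\le\eta^2/16$. Since $R\succeq\mathrm{Id}$,
$$\|x^{L+1}-x^*\|\le\|\Delta z^L-\Delta u^L\|\le\sqrt{E_L}\le\eta/4.$$
The map $\sigma$ is 1-Lipschitz and fixes $x^*$. Therefore $h_t(y_\xi)\ge t^*-\eta/4\ge\eta/2$. ∎
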